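# Local Optima of the Smallest Eigenvalue in Topology Optimization and Their Convex Hull

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper deals with maximizing the smallest vibration eigenvalue of a truss, or of a discretized structure whose stiffness and mass are linear in the design, under volume and compliance constraints. Members may vanish, so the objective function can be discontinuous and can have local maxima that are not global. We show that a design is locally optimal exactly when it uses a node that no better design uses. Consequently there are at most $N+1$ locally optimal values, where $N$ counts the free nodes with neither load nor non-structural mass. This bound is attained. Our main result states that, for every feasible instance, the closed convex hull of all local solutions is a projection of the feasible set of one explicit linear semidefinite program of polynomial size. The solutions of this program project onto the global solutions of the original problem, and any relative interior point of its feasible set displays all locally optimal values. No constraint qualification is needed, and the mass matrix may be singular. The program is large and not strictly feasible, and we make no claim about its numerical efficiency.

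## 1 Introduction

We are concerned with designing a structure whose fundamental frequency is as high as possible. The squared frequencies of a design $x$ are the eigenvalues in

$$K(x)w=\lambda\,(M(x)+M_0)w,$$

where stiffness $K(x)$ and mass $M(x)$ are linear in $x$, and $M_0$ is a non-structural mass. In topology optimization, components of $x$ may be zero. Both matrices can then be singular, and the smallest eigenvalue can jump.

Achtziger and Kočvara [1] studied three design problems in this setting. Minimizing volume or compliance under an eigenvalue bound leads to linear semidefinite programs (SDPs), whose local solutions are global [1, Thm. 3.3]; see also [17]. For the third problem, maximizing the smallest eigenvalue, they obtained a bilinear matrix inequality and observed that this theorem fails. They approximated the global optimum by bisection [1, Prop. 3.7]. They also expressed the belief that the number of locally optimal values is very small in applications.

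When the mass matrix is positive definite on the feasible set, more is known. Interior-point methods are available [6, 14], and Nishioka, Toyoda, Tanaka and Kanno [16] proved that the negative of the objective is pseudoconvex, so local solutions are global. For singular matrices, Nishioka and Kanno [15] constructed epi-convergent approximations. Polynomial SDP and moment hierarchies have been applied to eigenvalue design problems in [9, 21]. Such hierarchies converge finitely under suitable regularity assumptions [7, 8], but these results do not give a relaxation of polynomial size. We know of no earlier bound on the number of locally optimal values of the singular problem, and of no polynomial-size description of its local solutions.

We first characterize the local solutions (Theorem 2.2). They have at most $N+1$ different values, where $N$ is the number of free nodes without load or non-structural mass (Theorem 2.3), and the bound is sharp. For $N=0$, Theorem 3.3 of [1] thus extends to the third problem.

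For $N>0$ the set of local solutions may be disconnected. Our main result, Theorem 3.4, is that its closed convex hull is nevertheless described by an explicit system of linear matrix inequalities (LMIs) of polynomial size, provided only that the problem is feasible. The third problem of [1] therefore has an exact linear SDP formulation too. The same constraints yield the worst local optimum and all other locally optimal values. It matters that we convexify the local solutions and not the feasible set: for general pencils over a polyhedron, linear optimization over the feasible set is NP-hard already in the scalar case [13].

Several of our tools are known. The optimality certificates use the facial reduction of Borwein and Wolkowicz [5], encoded as in Ramana's dual [18]; see also [12]. Multiplying constraints and linearizing the products goes back to Sherali and Adams [19], and Kronecker products of LMIs were used by Anstreicher [3]. The Hankel constraints are those of Lasserre [11], and optimality conditions strengthen moment relaxations in [8]. The last step of our formulation resembles Balas' convex hull of a union [4]. Our finiteness result has a classical counterpart in the finitely many expansion rates of a von Neumann economy [10]. Ahmadi and Zhang [2] gave a semidefinite description of local minima in a different setting, that of cubic polynomials. The main step here is Proposition 3.3: moments of degree four in $\lambda$ suffice to separate all the locally optimal values at once.

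Section 2 treats the local solutions and Section 3 the SDP formulation. Section 4 gives examples, and Section 5 covers multiple masses and further constraints.

We write $\mathbb S^d$ for the symmetric $d\times d$ matrices, $\langle X,Y\rangle=\operatorname{tr}(X^TY)$, and $\otimes$ for the Kronecker product. The following facts are used without comment. If $X,Y\succeq0$, then $\operatorname{range}(X+Y)=\operatorname{range}X+\operatorname{range}Y$, and $\langle X,Y\rangle=0$ implies $XY=0$. If $X\succeq0$ and $E$ is symmetric with $\operatorname{range}E\subseteq\operatorname{range}X$, then $-cX\preceq E\preceq cX$ for some $c>0$.

## 2 Problem definition, local solutions

### 2.1 Basic notations

The structure has $m$ elements and $n$ free degrees of freedom, which are grouped into *nodes*. Element $i$ has matrices $K_i,M_i\succeq0$ with $\operatorname{range}K_i\subseteq\operatorname{range}M_i$. The range of $M_i$ is spanned by the unit vectors of the free degrees of freedom of the element's nodes. These properties hold in the model of [1, Sec. 2.1]. We put

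$$K(x)=\sum_{i=1}^m x_iK_i,\qquad M(x)=\sum_{i=1}^m x_iM_i .$$

Also given are $M_0\succeq0$, nonzero loads $f_1,\dots,f_{n_\ell}$ with $n_\ell\ge1$, and bounds $\overline V,\overline\gamma>0$.

A design *uses* a node if the node belongs to an element $i$ with $x_i>0$. A node is *required* if some $f_\ell$ or the diagonal of $M_0$ has a nonzero entry at it. The number of nodes that are not required is denoted by $N$.

### 2.2 The problem of maximizing the smallest eigenvalue

By [1, Prop. 3.2], the design problem can be written as

$$
\begin{aligned}
\min_{x,\lambda}\ &-\lambda\\
\text{subject to }\ &\begin{pmatrix}\overline\gamma&-f_\ell^T\\-f_\ell&K(x)\end{pmatrix}\succeq0,\quad \ell=1,\dots,n_\ell,\\
&\sum_{i=1}^m x_i\le\overline V,\qquad x_i\ge0,\quad i=1,\dots,m,\\
&K(x)-\lambda(M(x)+M_0)\succeq0 .
\end{aligned}
\tag{$\mathrm P_{\rm eig}$}
$$

*Throughout the paper this problem is assumed to be feasible.*

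We homogenize by adding a component $x_0$, equal to $1$ for designs. For $y=(y_0,\dots,y_m)$ let $L(y)$ be the block diagonal matrix with blocks

$$y_0,\ \dots,\ y_m,\qquad \overline Vy_0-\sum_{i=1}^my_i,\qquad 
\begin{pmatrix}\overline\gamma y_0&-y_0f_\ell^T\\-y_0f_\ell&K(y)\end{pmatrix}\quad(\ell=1,\dots,n_\ell).$$

Define

$$A(y)=\begin{pmatrix}L(y)&0\\0&K(y)\end{pmatrix},\qquad B(y)=\begin{pmatrix}0&0\\0&M(y)+y_0M_0\end{pmatrix},\qquad G_\mu(y)=A(y)-\mu B(y).$$

These matrices have order $d=m+2+n_\ell(n+1)+n$. Write $A(y)=\sum_{i=0}^my_iA_i$ and $B(y)=\sum_{i=0}^my_iB_i$, so that all $B_i\succeq0$. We have

$$L(y)\succeq0,\ y\ne0\quad\Longrightarrow\quad y\ge0,\quad y_0>0,\quad A(y)\succeq0,\quad B(y)\neq0. \tag{1}$$

The last property holds because $0\ne f_\ell\in\operatorname{range}K(y)\subseteq\operatorname{range}M(y)$. Applying (1) to $\pm y$ shows that $L$ is injective.

The set of designs $F=\{x\mid L(x)\succeq0,\ x_0=1\}$ is compact. A pair $(x,\mu)$ is feasible for $(\mathrm P_{\rm eig})$ if and only if $x_0=1$ and $G_\mu(x)\succeq0$. For $x\in F$ the smallest well-defined eigenvalue is

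$$\lambda_{\min}(x)=\max\{\mu\mid G_\mu(x)\succeq0\}\in[0,\infty);$$

see [1, Prop. 2.2]. Its maximum $\lambda^*$ over $F$ is attained [1, Thm. 3.4].

A feasible pair $(x,\mu)$ is a *local solution* if no feasible pair in some neighborhood has a larger second component. Equivalently, $\mu=\lambda_{\min}(x)$ and $x$ is a local maximizer of $\lambda_{\min}$ on $F$. The set of values $\mu$ of local solutions is denoted by $\Lambda$.

### 2.3 Structure of the local solutions

For $\mu\in\mathbb R$ put

$$S_\mu=\{y\mid G_\mu(y)\succeq0\},\qquad S_{>\mu}=\bigcup_{\nu>\mu}S_\nu,\qquad F_\mu=F\cap S_\mu .$$

By (1), the convex cones $S_\mu$ decrease as $\mu$ grows, so $S_{>\mu}$ is a convex cone too. It consists of the origin and the positive multiples of the designs with $\lambda_{\min}>\mu$. Define

$$D(\mu)=\sum_{y\in S_{>\mu}}\operatorname{range}G_\mu(y),\qquad I(\mu)=\{h\in\{0,\dots,m\}\mid \operatorname{range}B_h\not\subseteq D(\mu)\}.$$

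**Lemma 2.1.** *Let $\mu\in\mathbb R$.*

*(a) $y\in S_{>\mu}$ if and only if $G_\mu(y)\succeq0$ and $\operatorname{range}B(y)\subseteq\operatorname{range}G_\mu(y)$.*

*(b) There is $y^\mu\in S_{>\mu}$ with $\operatorname{range}G_\mu(y^\mu)=D(\mu)$.*

*(c) If $y\in S_{>\mu}$ and $h\in I(\mu)$, then $y_h=0$.*

*(d) Let $B_h\ne0$ and $x_h>0$ for some $x\in F$. Then there is $\theta_h\in[0,\lambda^*]$ such that $h\in I(\nu)$ holds exactly for $\nu\ge\theta_h$.*

*Proof.* Part (a) follows from $G_\mu(y)=G_{\mu+\delta}(y)+\delta B(y)$, since $B(y)\succeq0$ on every $S_\nu$. For (b), add finitely many elements of $S_{>\mu}$ whose matrices $G_\mu(y)$ together span $D(\mu)$. For (c), $y_h>0$ would give $\operatorname{range}B_h\subseteq\operatorname{range}B(y)\subseteq D(\mu)$.

To prove (d), let $\nu<\nu'$ and $y\in S_{>\nu'}$. By (a), $G_\nu(y)$ and $G_{\nu'}(y)$ have the same range. Hence $D(\nu')\subseteq D(\nu)$. Equality holds if $y^\nu\in S_{>\nu'}$, which is the case for $\nu'$ close to $\nu$. So the set $\{\nu\mid h\notin I(\nu)\}$ is closed downwards and has no largest element. It contains all $\nu<0$, by (c) and $x\in S_0$. It does not contain $\lambda^*$, because $D(\lambda^*)=\{0\}$. □

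We fix a vector $y^\mu$ as in (b) for each $\mu$.

**Theorem 2.2.** *For a feasible pair $(x,\mu)$ the following are equivalent.*

*(i) $(x,\mu)$ is a local solution of $(\mathrm P_{\rm eig})$.*

*(ii) $x_h>0$ for some $h\in I(\mu)$; that is, $\operatorname{range}B(x)\not\subseteq D(\mu)$.*

*(iii) $x$ uses a node that is used by no design with $\lambda_{\min}>\mu$.*

*Proof.* (i)⇒(ii). Suppose that $\operatorname{range}B(x)\subseteq D(\mu)$. For $t>0$ the matrix $G_\mu(x+ty^\mu)$ is positive semidefinite. Its range contains $D(\mu)$, and hence the range of $B(x+ty^\mu)$. By Lemma 2.1(a), $x+ty^\mu\in S_{>\mu}$. Normalizing these vectors gives designs with $\lambda_{\min}>\mu$ that tend to $x$ as $t\to0$. So (i) fails.

(ii)⇒(iii). Suppose that (iii) fails. For each node used by $x$ choose a design in $S_{>\mu}$ that uses it. There is at least one such node, since $K(x)\ne0$. The sum $y$ of these designs lies in $S_{>\mu}$, has $y_0>0$, and uses every node used by $x$. By the form of the element mass matrices,

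$$\operatorname{range}B(x)\subseteq\operatorname{range}B(y)\subseteq D(\mu).$$

So (ii) fails.

(iii)⇒(i). Every design close to $x$ uses all nodes that $x$ uses. □

**Theorem 2.3.** *(a) The set $\Lambda$ has at most $N+1$ elements. In particular, if $N=0$, every local solution of $(\mathrm P_{\rm eig})$ is global.*

*(b) The closure of the set of local solutions is $\bigcup_{\mu\in\Lambda}F_\mu\times\{\mu\}$.*

*Proof.* (a) A design $x$ with $\lambda_{\min}(x)>0$ uses all required nodes. Indeed, if the degree of freedom $k$ belongs to an unused node, then $K(x)e_k=0$. The constraints then force $(f_\ell)_k=0$ for all $\ell$ and $(M_0)_{kk}=0$.

Let $\mu\in\Lambda$ with $\mu<\lambda^*$, and take a node as in Theorem 2.2(iii). A global solution does not use this node and has $\lambda^*>\mu\ge0$, so the node is not required. Moreover, $\mu$ is the maximum of $\lambda_{\min}$ over the designs that use the node. Different values $\mu$ therefore give different nodes.

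(b) The union is closed and contains all local solutions. Let $(\hat x,\mu)$ be a local solution and $x\in F_\mu$. By Theorem 2.2(ii), $((1-t)x+t\hat x,\mu)$ is a local solution for all $t\in(0,1]$. □

**Remark 2.4.** Part (a) bounds the cardinality discussed after [1, Prop. 3.7]. It also shows that a sequence of local solutions with strictly increasing values has at most $N+1$ terms. By Lemma 2.1(a), a design better than $\mu$ exists if and only if the single LMI

$$\begin{pmatrix}G_\mu(y)&B(y)\\B(y)&tI\end{pmatrix}\succeq0,\qquad y_0=1,$$

has a solution $(y,t)$. This replaces the infinitely many tests of [1, Cor. 3.6]. ◊

## 3 SDP reformulation

Our goal is a description by LMIs of the set

$$\mathcal H=\operatorname{conv}\bigcup_{\mu\in\Lambda}F_\mu\times\{\mu\}.$$

By Theorem 2.3, $\mathcal H$ is compact and is the closed convex hull of all local solutions. The description must not refer to the unknown numbers in $\Lambda$.

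For $Y\in\mathbb S^{3d}$ we denote the three $d\times d$ blocks of the first block row by $U,P,Q$. Indices and accents on $Y$ carry over to these blocks. All such matrices with superscript $0$ are zero. We begin with a certificate of local optimality in the style of [18].

**Proposition 3.1.** *Let $(\hat x,\mu)$ be a local solution and let $q\ge d$. Then there are positive semidefinite $Y^1,\dots,Y^q\in\mathbb S^{3d}$ with*

$$\langle U^j+P^{j-1},G_\mu(y)\rangle+\langle Q^{j-1},B(y)\rangle=0\qquad(y\in\mathbb R^{m+1},\ j=1,\dots,q), \tag{2}$$

$$\langle U^q,B(\hat x)\rangle=1. \tag{3}$$

*Proof.* Suppose that $U^{j-1}\succeq0$ has been constructed. Let $R$ be its range and $\Pi$ the orthogonal projector onto $R$. If $B(\hat x)\Pi\ne0$, put $Z=P=Q=0$.

Otherwise $R\ne\mathbb R^d$, since $B(\hat x)\ne0$. Consider the linear space

$$\mathcal X=\{y\mid \Pi G_\mu(y)=0,\ \Pi B(y)=0\}.$$

No $y\in\mathcal X$ makes $G_\mu(y)$ positive definite on $R^\perp$. Such a $y$ would lie in $S_{>\mu}$ by Lemma 2.1(a). It would give $\operatorname{range}B(\hat x)\subseteq R^\perp\subseteq D(\mu)$, contrary to Theorem 2.2.

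By separation, there is a nonzero $Z\succeq0$ with range in $R^\perp$ such that $\langle Z,G_\mu(y)\rangle=0$ on $\mathcal X$. This linear form is then a linear combination of the equations defining $\mathcal X$. So there are matrices $P,Q$ with columns in $R$ such that

$$\langle Z+P,G_\mu(y)\rangle+\langle Q,B(y)\rangle=0\qquad\text{for all }y.$$

In both cases put $U^j=U^{j-1}+Z$, $P^{j-1}=P-U^{j-1}$ and $Q^{j-1}=Q$. Then (2) holds for $j$, and for $j=1$ we get $P^0=Q^0=0$. The rank of $U^j$ grows until $B(\hat x)U^j\ne0$. This happens after at most $d$ steps and persists afterwards. Hence $\langle U^q,B(\hat x)\rangle>0$, and a common rescaling gives (3).

Finally put $P^q=Q^q=0$. The columns of $P^j$ and $Q^j$ lie in the range of $U^j$. With $E=\big(I,\ (U^j)^+P^j,\ (U^j)^+Q^j\big)$, where $^+$ denotes the pseudoinverse, the matrix $Y^j=E^TU^jE$ is positive semidefinite and has the required first block row. □

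For $q=1$, conditions (2) and (3) say that the feasible pair $(\hat x,\mu)$ is a Karush–Kuhn–Tucker (KKT) point with multiplier $U^1$.

**The linear formulation** Fix $q\ge1$. The variables are $x,\lambda$, matrices $Y^j_{k,i}\in\mathbb S^{3d}$ for $k=0,\dots,4$, and vectors $z^h_0,z^h_1,z^h_2\in\mathbb R^{m+1}$. The index $j$ runs over $1,\dots,q$, and $h,i,r$ run over $0,\dots,m$. One should think of $Y^j_{k,i}$ as the product $\mu^k\hat x_iY^j$. Problem $(\mathrm P^q_{\rm hull})$ is to minimize $-\lambda$ subject to

$$\big(Y^j_{a+b,i}\big)_{a,b=0}^{2}\succeq0, \tag{4}$$

$$\sum_{i=0}^m\Big[A_i\otimes\big(U^j_{a+b,i}\big)_{a,b=0}^{1}-B_i\otimes\big(U^j_{a+b+1,i}\big)_{a,b=0}^{1}\Big]\succeq0, \tag{5}$$

$$\langle U^j_{k,i}+P^{j-1}_{k,i},A_r\rangle=\langle U^j_{k+1,i}+P^{j-1}_{k+1,i}-Q^{j-1}_{k,i},B_r\rangle,\qquad k=0,\dots,3, \tag{6}$$

$$(z^h_k)_0=\langle U^q_{k,h},B_h\rangle,\qquad k=0,1,2, \tag{7}$$

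$$\begin{pmatrix}L(z^h_0)&L(z^h_1)\\L(z^h_1)&L(z^h_2)\end{pmatrix}\succeq0,\qquad A(z^h_0)\succeq B(z^h_1), \tag{8}$$

$$x=\sum_{h=0}^m z^h_0,\qquad \lambda=\sum_{h=0}^m(z^h_1)_0,\qquad x_0=1. \tag{9}$$

This is a linear SDP with $O(qmd^2)$ scalar variables and $O(qm^2)$ equations. Its LMIs have total order $O(qd^2)$. Its coefficients are read directly from the data.

Two auxiliary results are needed to show that the linearization creates no false solutions.

**Lemma 3.2.** *Let $G_\mu(y)\succeq B(y')$, where $y'_h\ge0$ for all $h\in I(\mu)$.*

*(a) $y+ty^\mu\in S_\mu$ for all large $t$.*

*(b) Suppose also that, for $h\in I(\mu)$, $y'_h=0$ implies $y_h=0$. Then $y'_h=0$ for all $h\in I(\mu)$.*

*Proof.* For $h\notin I(\mu)$ the range of $B_h$ lies in that of $G_\mu(y^\mu)$. Hence, for large $t$, the vector $\hat y=y+ty^\mu$ satisfies

$$G_\mu(\hat y)\succeq G_\mu(y^\mu)+\sum_{h\in I(\mu)}y'_hB_h\succeq0 .$$

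This proves (a). It also shows that the range of $G_\mu(\hat y)$ contains $D(\mu)$, as well as $\operatorname{range}B_h$ for every $h\in I(\mu)$ with $y'_h>0$.

In the situation of (b), the remaining $h\in I(\mu)$ have $\hat y_h=0$, by the hypothesis and Lemma 2.1(c). Therefore $\operatorname{range}B(\hat y)\subseteq\operatorname{range}G_\mu(\hat y)$, which means $\hat y\in S_{>\mu}$. Then $\operatorname{range}G_\mu(\hat y)\subseteq D(\mu)$, and no $h\in I(\mu)$ can have $y'_h>0$. □

Given a solution of (4)–(6) and a number $\mu$, define the *moments centered at $\mu$* by

$$\widetilde Y^j_{k,i}=\sum_{s=0}^k\binom ks(-\mu)^{k-s}\,Y^j_{s,i}.$$

They satisfy (4)–(6) with $A_i$ replaced by $A_i-\mu B_i$. To see this, regard $Y^j_{k,i}$ as the value of a linear map at the monomial $\xi^k$. Then $\widetilde Y^j_{k,i}$ is its value at $(\xi-\mu)^k$. The change of polynomial basis is a congruence in (4) and (5), and a linear recombination of the equations in (6). The replacement of $A_i$ comes from

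$$\xi(\xi-\mu)^k=(\xi-\mu)^{k+1}+\mu(\xi-\mu)^k.$$

We record two consequences. For $H\succeq0$ in $\mathbb S^d$ let

$$u^j_k(H)=\big(\langle\widetilde U^j_{k,i},H\rangle\big)_{i=0}^m\in\mathbb R^{m+1}.$$

Write $H$ as a sum of matrices $vv^T$, compress the centered form of (5) by $I\otimes e_a\otimes v$, and add. This gives

$$G_\mu\big(u^j_{2a}(H)\big)\succeq B\big(u^j_{2a+1}(H)\big),\qquad a=0,1. \tag{10}$$

Next, for $a=1,2$,

$$\langle\widetilde U^j_{2a,i},H\rangle=0\quad\Longrightarrow\quad H\widetilde U^j_{k,i}=H\widetilde P^j_{k,i}=H\widetilde Q^j_{k,i}=0\quad(k=a,a+1,a+2). \tag{11}$$

Indeed, take $v\in\operatorname{range}H$ and the vector with $(v,0,0)$ in block $a$ and zeros elsewhere. The quadratic form of the centered matrix (4) vanishes at this vector, which therefore lies in its kernel.

**Proposition 3.3.** *Let (4)–(6) hold, let $\mu\in\mathbb R$ be arbitrary, and center the moments at $\mu$. Then there is $\varepsilon>0$ such that $\widetilde U^j_{1,h}$ and $\widetilde U^j_{2,h}$ vanish on $D(\mu-\varepsilon)$ for all $j$ and all $h\in I(\mu)$.*

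*Proof.* By (11) with $a=2$, the kernel of $\widetilde U^j_{4,i}\succeq0$ is contained in that of $\widetilde U^j_{3,i}$. We can thus choose $\varepsilon>0$ with

$$\widetilde U^j_{4,i}+\varepsilon\,\widetilde U^j_{3,i}\succeq\tfrac12\widetilde U^j_{4,i}\qquad\text{for all }i,j. \tag{12}$$

Put $p=y^{\mu-\varepsilon}$, $G^\circ=G_{\mu-\varepsilon}(p)$ and $B^\circ=B(p)$. Both matrices are positive semidefinite, $\operatorname{range}G^\circ=D(\mu-\varepsilon)$, and $G_\mu(p)=G^\circ-\varepsilon B^\circ$. We prove by induction on $j$ that

$$\langle\widetilde U^j_{2,h},G^\circ\rangle=0\quad\text{and}\quad\langle\widetilde U^j_{4,h},B^\circ\rangle=0\qquad\text{for all }h\in I(\mu). \tag{13}$$

For $j=0$ there is nothing to prove. Assume (13) for $j-1$, and abbreviate $g_k=u^j_k(G^\circ)$ and $b_k=u^j_k(B^\circ)$.

Let $h\in I(\mu)$. Take the centered equations (6) with $i=h$, multiply by $p_r$ and sum over $r$:

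$$\langle\widetilde U^j_{k,h}+\widetilde P^{j-1}_{k,h},\,G^\circ-\varepsilon B^\circ\rangle=\langle\widetilde U^j_{k+1,h}+\widetilde P^{j-1}_{k+1,h}-\widetilde Q^{j-1}_{k,h},\,B^\circ\rangle .$$

By the induction hypothesis and (11), $G^\circ$ annihilates $\widetilde P^{j-1}_{k,h}$ for $k=1,2,3$. Likewise, $B^\circ$ annihilates $\widetilde P^{j-1}_{k,h}$ and $\widetilde Q^{j-1}_{k,h}$ for $k=2,3,4$. The equations for $k=2,3$ therefore reduce to

$$(g_2)_h=(b_3)_h+\varepsilon(b_2)_h,\qquad (g_3)_h=(b_4)_h+\varepsilon(b_3)_h. \tag{14}$$

We apply Lemma 3.2(b) with $y=g_2$ and $y'=g_3$. The inequality $G_\mu(g_2)\succeq B(g_3)$ is (10). For $h\in I(\mu)$, (12) and (14) give

$$(g_3)_h\ge\tfrac12(b_4)_h\ge0.$$

If $(g_3)_h=0$, then $(b_4)_h=0$. In that case (11) gives $(b_2)_h=(b_3)_h=0$, and (14) gives $(g_2)_h=0$. The hypotheses of the lemma are thus satisfied, and $(g_3)_h=0$ for all $h\in I(\mu)$. As just seen, this implies $(b_4)_h=(g_2)_h=0$, which is (13) for $j$.

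The assertion follows from the first equation in (13) and from (11) with $a=1$. □

We come to the main result. Let $\mathcal H_q$ be the projection of the feasible set of $(\mathrm P^q_{\rm hull})$ onto the variables $(x,\lambda)$.

**Theorem 3.4.** *Let $(\mathrm P_{\rm eig})$ be feasible.*

*(a) $\mathcal H_q\subseteq\mathcal H$ for every $q\ge1$.*

*(b) If $q\ge d$, then $\mathcal H_q=\mathcal H$, the closed convex hull of all local solutions of $(\mathrm P_{\rm eig})$.*

*(c) If $(\mathrm P_{\rm eig})$ has a KKT point with value $\mu$, then $F_\mu\times\{\mu\}\subseteq\mathcal H_1$.*

*Proof.* (a) Take a feasible point of $(\mathrm P^q_{\rm hull})$ and put $t^h_k=(z^h_k)_0$. By (4) and (7), $t^h_0\ge0$, and by (9) these numbers sum to one. Fix $h$.

If $t^h_0=0$, then (8) and (1) give $z^h_0=0$. It follows that $L(z^h_1)=0$, so $z^h_1=0$. Such an index contributes nothing to (9).

Let $t^h_0>0$, so that $B_h\ne0$. Consider

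$$y=\big(\langle U^q_{0,i},B_h\rangle\big)_{i=0}^m.$$

This vector equals $u^q_0(B_h)$, whatever the center. The upper block of (10) shows that $L(y)\succeq0$, and $y_h=t^h_0>0$. Hence Lemma 2.1(d) applies to $h$. Put $\mu=\theta_h$ and center the moments at $\mu$. Then $h\in I(\mu)$, while $\operatorname{range}B_h\subseteq D(\mu-\varepsilon)$ for every $\varepsilon>0$. Proposition 3.3 yields

$$\langle\widetilde U^q_{1,i},B_h\rangle=\langle\widetilde U^q_{2,i},B_h\rangle=0\qquad\text{for all }i\in I(\mu). \tag{15}$$

We first show that $\mu\in\Lambda$. By (10) we have $G_\mu(y)\succeq B(y')$ with $y'=u^q_1(B_h)$. By (15), $y'$ vanishes on $I(\mu)$. Lemma 3.2(a) gives $y+ty^\mu\in S_\mu$ for large $t$, and the $h$-th component of this vector is positive. After normalization it is, by Theorem 2.2, a local solution with value $\mu$.

Next we show that $z^h_0\in S_\mu$. Equation (15) with $i=h$, together with (7), gives

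$$t^h_1=\mu t^h_0,\qquad t^h_2=\mu^2t^h_0. \tag{16}$$

Put $w_1=z^h_1-\mu z^h_0$ and $w_2=z^h_2-2\mu z^h_1+\mu^2z^h_0$. The first LMI in (8) is congruent to

$$\begin{pmatrix}L(z^h_0)&L(w_1)\\L(w_1)&L(w_2)\end{pmatrix}\succeq0 .$$

By (16) we have $(w_2)_0=0$, so $w_2=0$ by (1). Hence $L(w_1)=0$, that is, $z^h_1=\mu z^h_0$. The second LMI in (8) now reads $G_\mu(z^h_0)\succeq0$.

Altogether, $\theta_h\in\Lambda$ and $z^h_0/t^h_0\in F_{\theta_h}$ whenever $t^h_0>0$. Therefore

$$(x,\lambda)=\sum_{h:\ t^h_0>0}t^h_0\,\big(z^h_0/t^h_0,\ \theta_h\big)\in\mathcal H .$$

(b), (c) Let $(\hat x,\mu)$ be feasible, and let $Y^1,\dots,Y^q\succeq0$ satisfy (2) and (3). In (b) such data exist for every $\mu\in\Lambda$, by Proposition 3.1. In (c) they are given by the KKT multiplier. For any $x\in F_\mu$ put

$$\omega_h=\hat x_h\langle U^q,B_h\rangle,\qquad Y^j_{k,i}=\mu^k\hat x_iY^j,\qquad z^h_k=\mu^k\omega_h\,x,\qquad\lambda=\mu .$$

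The numbers $\omega_h$ are nonnegative and sum to one by (3). The matrices in (4) and (5) are

$$\hat x_i\,(\mu^{a+b})_{a,b}\otimes Y^j\qquad\text{and}\qquad G_\mu(\hat x)\otimes(\mu^{a+b})_{a,b}\otimes U^j,$$

and both are positive semidefinite. The equations (6) are multiples of (2) at the unit vectors. Conditions (7)–(9) follow by substitution. So $F_\mu\times\{\mu\}\subseteq\mathcal H_q$. This proves (c), and (b) follows from (a) and the convexity of $\mathcal H_q$. □

**Corollary 3.5.** *Let $(\mathrm P_{\rm eig})$ be feasible and let $q=d$.*

*(a) The linear SDP $(\mathrm P^q_{\rm hull})$ attains the optimal value $-\lambda^*$. The $(x,\lambda)$-parts of its solutions are exactly the global solutions of $(\mathrm P_{\rm eig})$.*

*(b) Minimizing $\lambda$ over the same constraints gives the smallest locally optimal value.*

*(c) At every relative interior point of the feasible set,*

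$$\Lambda=\big\{(z^h_1)_0/(z^h_0)_0\ \big|\ (z^h_0)_0>0\big\}.$$

*(d) The existence of a non-global local solution is equivalent to the feasibility of an explicit LMI system of polynomial size.*

*If some global solution is a KKT point, then (a) already holds for $q=1$.*

*Proof.* Parts (a), (b) and the last assertion follow from Theorem 3.4. Note that a point of $\mathcal H$ with $\lambda=\lambda^*$ is a convex combination of points of $F_{\lambda^*}\times\{\lambda^*\}$ only.

For (c), the proof of Theorem 3.4 shows that each of the quotients equals $\theta_h\in\Lambda$. It also shows that each $\mu\in\Lambda$ occurs as a quotient, for some $h$, at some feasible point. The linear function $(z^h_0)_0$ is nonnegative on the feasible set and positive at that point. Hence it is positive on the whole relative interior.

For (d), take two copies of (4)–(9), with variables $\lambda$ and $\lambda'$. Express $\lambda'>\lambda$ by $\left(\begin{smallmatrix}\lambda'-\lambda&1\\1&s\end{smallmatrix}\right)\succeq0$, with a new variable $s$. □

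Part (a) is the counterpart of [1, Thm. 3.3] for the eigenvalue objective. We stress that it is an exact reformulation and not a claim of numerical advantage. By (16), problem $(\mathrm P^q_{\rm hull})$ has no strictly feasible point, and it is much larger than the subproblems of the bisection method.

## 4 Examples

The examples are small enough to be checked by hand. In all of them $M_0=0$.

**Example 4.1.** This example shows that the bound $N+1$ is attained for every $N$. It iterates the idea of [1, Ex. 2.4].

Take free nodes $0,\dots,N$ in the plane. Node $k$ is joined to two supports by a horizontal and a vertical bar of length $l_k$, where $l_0<l_1<\dots<l_N$. The volumes of these bars are $a_k$ and $b_k$. With unit modulus and density, stiffness and mass are block diagonal with blocks

$$l_k^{-2}\operatorname{diag}(a_k,b_k)\qquad\text{and}\qquad\tfrac13(a_k+b_k)I .$$

A design that uses node $k$ has $\lambda_{\min}\le\kappa_k:=3/(2l_k^2)$.

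Apply a horizontal unit load at node $0$, and let $\overline\gamma=l_0^2$ and $\overline V=4$. The design with $a_0=b_0=a_k=b_k=1$ and no other bars is feasible and has $\lambda_{\min}=\kappa_k$. It is a local solution by Theorem 2.2(iii). Hence $\Lambda=\{\kappa_0,\dots,\kappa_N\}$. ◊

**Example 4.2.** A number $\theta_h$ need not be a locally optimal value. Consider two collinear bars in series, with lumped masses:

$$K(x)=\begin{pmatrix}2x_1+x_2&-x_2\\-x_2&x_2\end{pmatrix},\qquad M(x)=\begin{pmatrix}x_1+x_2&0\\0&x_2\end{pmatrix}.$$

Let $f=e_1$ and $\overline\gamma=\overline V=1$. The designs are given by $x_1\ge\frac12$, $x_2\ge0$ and $x_1+x_2\le1$.

If $x_2=0$, then $\lambda_{\min}=2$. If $x_2>0$, then $K(x)-M(x)$ is indefinite, so $\lambda_{\min}<1$. The values tend to $1$ as $x_2\downarrow0$. Thus $\theta_2=1$, but $\Lambda=\{2\}$, although the objective is discontinuous. No design in $S_1$ contains the second bar. This is why Proposition 3.3 works with a vector from a level slightly below $\mu$. ◊

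**Example 4.3.** A global solution need not be a KKT point. In Example 4.2 replace $2x_1$ by $x_1$, and take $f=e_2$, $\overline\gamma=4$ and $\overline V=1$. The constraints $1/x_1+1/x_2\le4$ and $x_1+x_2\le1$ leave only the design $(\frac12,\frac12)$. Near this design,

$$\lambda_{\min}(x)=1-\sqrt{x_2/(x_1+x_2)} .$$

All active matrix blocks have corank one, so the KKT conditions reduce to those of the smooth problem. Both constraint gradients are parallel to $(1,1)$, whereas the gradient of $\lambda_{\min}$ is a nonzero multiple of $(1,-1)$. Hence there is no multiplier. Theorem 3.4(b) still applies. Volume bounds equal to an optimal volume, as here, arise naturally in [1, Thm. 2.13]. ◊

## 5 An Extension: multiple masses and further constraints

Suppose that several non-structural masses $M_0^{(1)},\dots,M_0^{(n_k)}\succeq0$ can act independently. As in [1, Sec. 5], we maximize the least of the corresponding smallest eigenvalues. We also admit additional LMIs in $x$, such as lower and upper bounds on the element volumes.

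Append the homogenized additional LMIs to $L$ as diagonal blocks. Replace the lower blocks of $A(y)$ and $B(y)$ by

$$\operatorname{diag}\big(K(y),\dots,K(y)\big)\qquad\text{and}\qquad\operatorname{diag}\big(M(y)+y_0M_0^{(1)},\dots,M(y)+y_0M_0^{(n_k)}\big).$$

Let $d$ be the new order. Call a node required if it carries a load or a part of one of the masses.

**Proposition 5.1.** *If the extended problem is feasible, then Theorems 2.2, 2.3 and 3.4 and Corollary 3.5 hold for it.*

*Proof.* Property (1) and the inequalities $B_i\succeq0$ are preserved. The set $F$ remains compact, so $\lambda^*$ is attained. The mechanical model entered the proofs in only two further ways. First, the range of $B(x)$ depends monotonically on the set of nodes used by the design $x$. Second, every design uses some node, and designs with a positive eigenvalue use all required nodes. Both facts hold in the extended problem, by the same arguments applied to each diagonal block. □

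## References

[1] W. Achtziger and M. Kočvara. Structural topology optimization with eigenvalues. Research Report 315, Institute of Applied Mathematics, University of Dortmund, 2006. Journal version: *SIAM J. Optim.*, 18:1129–1164, 2007. Numbering refers to the report.

[2] A. A. Ahmadi and J. Zhang. Complexity aspects of local minima and related notions. *Adv. Math.*, 397:108119, 2022.

[3] K. M. Anstreicher. Kronecker product constraints with an application to the two-trust-region subproblem. *SIAM J. Optim.*, 27:368–378, 2017.

[4] E. Balas. Disjunctive programming: properties of the convex hull of feasible points. *Discrete Appl. Math.*, 89:3–44, 1998.

[5] J. M. Borwein and H. Wolkowicz. Regularizing the abstract convex program. *J. Math. Anal. Appl.*, 83:495–530, 1981.

[6] S. Boyd and L. El Ghaoui. Method of centers for minimizing generalized eigenvalues. *Linear Algebra Appl.*, 188/189:63–111, 1993.

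[7] L. Huang and J. Nie. Finite convergence of the Moment-SOS hierarchy for polynomial matrix optimization. arXiv:2403.17241, 2024.

[8] L. Huang, J. Nie, J. Wang, and L. Xie. Lagrange multiplier expressions for matrix polynomial optimization and tight relaxations. arXiv:2506.12579, 2025.

[9] Y. Kanno and M. Ohsaki. Eigenvalue optimization of structures via polynomial semidefinite programming. Report METR 2007-31, University of Tokyo, 2007.

[10] J. G. Kemeny, O. Morgenstern, and G. L. Thompson. A generalization of the von Neumann model of an expanding economy. *Econometrica*, 24:115–135, 1956.

[11] J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM J. Optim.*, 11:796–817, 2001.

[12] M. Liu and G. Pataki. Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming. arXiv:1507.00290, 2015.

[13] T. Matsui. NP-hardness of linear multiplicative programming and related problems. *J. Global Optim.*, 9:113–119, 1996.

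[14] Yu. Nesterov and A. Nemirovskii. An interior-point method for generalized linear-fractional programming. *Math. Program.*, 69:177–204, 1995.

[15] A. Nishioka and Y. Kanno. Variational analysis of unbounded and discontinuous generalized eigenvalue functions with application to topology optimization. arXiv:2405.04805, 2024.

[16] A. Nishioka, M. Toyoda, M. Tanaka, and Y. Kanno. On a minimization problem of the maximum generalized eigenvalue: properties and algorithms. arXiv:2312.01603, 2023.

[17] M. Ohsaki, K. Fujisawa, N. Katoh, and Y. Kanno. Semi-definite programming for topology optimization of trusses under multiple eigenvalue constraints. *Comput. Methods Appl. Mech. Engrg.*, 180:203–217, 1999.

[18] M. V. Ramana. An exact duality theory for semidefinite programming and its complexity implications. *Math. Program.*, 77:129–162, 1997.

[19] H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.*, 3:411–430, 1990.

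[20] M. V. Ramana, L. Tunçel, and H. Wolkowicz. Strong duality for semidefinite programming. *SIAM J. Optim.*, 7:641–662, 1997. (Derives the dual of [18] by facial reduction, the route followed in Proposition 3.1.)

[21] M. Tyburec, M. Kočvara, M. Handa, and J. Zeman. Global weight optimization of frame structures under free-vibration eigenvalue constraints. arXiv:2405.08894, 2024.
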